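\documentclass[a4paper,12pt]{article}
\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\fid}{\mathsf{Q}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\II}{\mathrm{II}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}

\title{False confidence at a single cutoff:\\ a Bernstein theorem for fiducial limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fiducial limits for a linear function of a normal mean vector are exact confidence limits at every level, and non-linearity is generally expected to spoil this. But a decision is made at one level, not at all of them. In this paper I ask which features of the mean have an exact fiducial limit at one prescribed level, say 95\%. The answer depends on the dimension. For shift-equivariant features, exactness at one level forces linearity in dimensions up to eight. In dimensions nine and higher, for each level, there is a real-analytic non-linear feature whose fiducial limit has exactly the nominal coverage at every parameter value. Up to dimension seven, linearity is forced, up to a monotone transformation, even without equivariance. The reason is that exactness makes each hypothesis about the feature minimize a Bayes risk which, on large scales, behaves like surface area.
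\end{abstract}

\section{Introduction}
\label{S:intro}

\citet{fisher1930} introduced fiducial probability for a scalar parameter, where its quantiles are confidence limits. With several parameters, one is tempted to integrate the joint fiducial distribution and read off limits for whichever feature is of interest. \citet{stein1959} showed that this can fail badly for the length of a normal mean vector, and \citet{fraser2011} identified non-linearity as the source of such failures. \citet{balch2019} then showed that data-dependent probabilities generally suffer from {\em false confidence}: some true hypotheses receive small probability too often.

\citet{martin2023} asked which hypotheses escape. His Theorem~2 says that, in a group-invariant model, $\{\theta:\psi(\theta)\lesssim k\}$ is safe whenever $\psi$ is a homomorphism into an ordered group, and he left necessary conditions open. For a location parameter, the closed hypotheses of that form are half-spaces. In the other direction, \citet{martin2024} showed for a normal mean that complements of non-linear convex sets attract false confidence, and he conjectured that non-linearity always causes some.

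The notion of safety in those papers quantifies over every cutoff $\alpha$ between small and not-small probabilities. An investigator, however, typically commits to one cutoff. Suppose that, at this one cutoff, the fiducial distribution is reliable on both sides of every question ``is $\psi(\Theta)\le k$?'' Must $\psi$ still be essentially a homomorphism? To my knowledge this hasn't been asked, and the answer is unexpected even for a normal mean. For features that respect shifts in one direction, it is yes in dimensions $d\le8$ and no in dimensions $d\ge9$, whatever the cutoff. Both statements are exact, at a fixed sample size. The threshold is that of Bernstein's problem on entire minimal graphs.

After some background in Section~\ref{S:background}, I state the result in Section~\ref{S:connection} and give the variational principle that links it to surface area. Section~\ref{S:low} proves linearity in low dimensions and Section~\ref{S:high} constructs the non-linear features. Section~\ref{S:two} explains why the phenomenon can't be seen by studying all cutoffs together.

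\section{Background}
\label{S:background}

\subsection{Problem setup}

Let $X\sim\prob_\theta=\mathsf N_d(\theta,I)$, with $\theta\in\RR^d$. A sample with known covariance reduces to this case by sufficiency and a linear map. The model is invariant under translations, and the fiducial distribution of $\Theta$, which is also the flat-prior posterior, is $\fid_x=\mathsf N_d(x,I)$. Fix $\alpha\in(0,1)$. A hypothesis $A$ is {\em free of false confidence at cutoff $\alpha$} if
\[ \sup_{\theta\in A}\prob_\theta\{\fid_X(A)\le\alpha\}\le\alpha. \]

A {\em feature} is a continuous, non-constant $\psi:\RR^d\to\RR$. It is {\em equivariant} if, for some vector $e$, $\psi(\theta+te)=\psi(\theta)+t$ for all $\theta$ and $t$. The mean, median and maximum of the coordinates are examples. For $k$ in the range of $\psi$, write
\[ A_k=\{\theta:\psi(\theta)\le k\},\qquad C_k=\{x:\fid_x(A_k)\ge\alpha\} \]
for the corresponding hypothesis and its acceptance region.

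\begin{defn}
A feature $\psi$ is {\em $\alpha$-exact} if
\begin{equation}
\label{eq:exact}
\prob_\theta\{\fid_X(A_{\psi(\theta)})\le\alpha\}=\alpha,\quad\text{for all }\theta\in\RR^d.
\end{equation}
\end{defn}

This says that the fiducial $\alpha$-quantile is an exact lower confidence limit.

\begin{lem}
\label{lem:basic}
If $\psi$ is $\alpha$-exact, then its level sets are null, and $\psi(\Theta)$ has a unique $\alpha$-quantile $\hat\psi(x)$ under $\fid_x$. Moreover, $C_k=\{\hat\psi\le k\}$,
\begin{equation}
\label{eq:match}
\fid_x\{\psi(\Theta)\le\hat\psi(x)\}=\alpha=\prob_\theta\{\psi(\theta)\le\hat\psi(X)\}\quad\text{for all }x,\theta,
\end{equation}
and
\begin{equation}
\label{eq:sides}
\prob_\theta(C_k)\ge1-\alpha\ \text{ for }\theta\in A_k,\qquad \prob_\theta(C_k)\le1-\alpha\ \text{ for }\theta\notin A_k.
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:exact}, the analytic function $x\mapsto\fid_x(A_k)$ is non-constant, so it equals $\alpha$ only on a null set. Hence $\prob_\theta(C_k)=1-\alpha$ whenever $\psi(\theta)=k$, and \eqref{eq:sides} follows because $C_k$ increases with $k$. The analytic function $\theta\mapsto\prob_\theta(C_k)$ isn't identically $1-\alpha$, since Gaussian smoothing is injective. So $\{\psi=k\}$ is null. Since neither $A_k$ nor its complement is null, the range of $\psi$ is an open interval. On it, $k\mapsto\fid_x(A_k)$ increases continuously and strictly from 0 to 1. The remaining claims follow.
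\end{proof}

By \eqref{eq:sides}, each $A_k$ is then free of false confidence at cutoff $\alpha$, and each $A_k^c$ at the complementary cutoff $1-\alpha$. Conversely, if $\psi$ has null level sets, these two properties give \eqref{eq:exact}: take $k=\psi(\theta)$ in the first and let $k\uparrow\psi(\theta)$ in the second.

Throughout, $Z$ is a standard normal vector, $\Phi$ and $\varphi$ are the univariate standard normal distribution and density functions, and $z=\Phi^{-1}(1-\alpha)$. Lebesgue measure is $|\cdot|$, $B_r(p)$ is a ball, $B_r=B_r(0)$, and $c,K$ are positive constants that may change from line to line.

\subsection{Probability matching}

The known exact matching results give sufficient conditions that hold at all levels, and they rest on equivariance or pivots \citep[e.g.,][]{severini2002,berger2008}. The usual necessary conditions are asymptotic \citep{datta2004}. For the present model and a flat prior, the first-order matching equation of \citet{peers1965} and \citet{stein1985} is
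\[ \operatorname{div}\bigl(\nabla\psi/|\nabla\psi|\bigr)=0, \]
which says that the level sets of $\psi$ have zero mean curvature. This suggests where to look, but it proves nothing about \eqref{eq:exact}. There the noise level is fixed, $\psi$ need not be smooth, and no coverage error is allowed, however small.

\subsection{Minimal surfaces}

A set has {\em least perimeter} if it minimizes perimeter under compact perturbations. I'll use the standard compactness, density, monotonicity and regularity theory of such sets \citep{giusti1984}. In particular, when such sets converge, their boundaries converge smoothly near regular points of the limit \citep{allard1972}. The Jacobi operator of a minimal hypersurface is $J=\Delta+|\II|^2$, where $\II$ is the second fundamental form. For $y=(y_1,y_2)\in\RR^4\times\RR^4$, let $r=|y|$ and $q(y)=|y_1|^2-|y_2|^2$, so $\{q=0\}$ is the Simons cone. Three deeper facts are needed.

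\begin{itemize}
\item[F1.] Let $F\subset\RR^d$ have least perimeter, with neither $F$ nor $F^c$ null. Then $F$ is a half-space if $d\le7$. The same holds for $d=8$ if $F-te\subseteq F$ for some $e\ne0$ and all $t>0$. See \citet{simons1968} and \citet[][Ch.~17]{giusti1984}.\footnote{For $d=8$, a non-flat tangent cone at infinity would be singular exactly at its vertex. On its compact connected link, the normal component $\nu\cdot e\ge0$ solves $(\Delta+|\II|^2)(\nu\cdot e)=0$. Integration and the maximum principle give $\II\equiv0$ or $\nu\cdot e\equiv0$, and the latter would give a line of singularities. So the cone is flat, and then $F$ is too, by the monotonicity formula.}

\item[F2.] There is a smooth $u:\RR^8\to\RR$ whose subgraph has least perimeter, which has the same sign as $q$, and which satisfies
\begin{equation}
\label{eq:bdg}
r|q(y)|\le|u(y)|\le K(1+r)^3.
\end{equation}
This is the solution of \citet{bdg1969}; the bounds come from the sub- and supersolution between which they construct it.

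\item[F3.] Each side of the Simons cone is foliated by the dilates of a smooth minimal hypersurface invariant under $O(4)\times O(4)$; call these {\em leaves} \citep{bdg1969,hardt1985}. Suppose a non-zero stationary integral 8-varifold in $\RR^9$ lies on one side of $\{q=0\}\times\RR$ and has density at infinity less than twice that of this cylinder. Then it is $H\times\RR$, where $H$ is a leaf or the cone. This is Theorem~1.1 and Remark~1.2 of \citet{edelen2023}, applied to the Simons cone, which is strictly stable and strictly minimizing.
\end{itemize}

\section{A fiducial--minimal surface connection}
\label{S:connection}

Linear features are $\alpha$-exact for every $\alpha$. The main result says when there are others.

\begin{thm}
\label{thm:main}
Fix any $\alpha\in(0,1)$.
\begin{itemize}
\item[\rm(a)] If $d\le7$, every $\alpha$-exact feature is a strictly increasing function of a linear one.
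\item[\rm(b)] If $d\le8$, every equivariant $\alpha$-exact feature is affine.
\item[\rm(c)] If $d\ge9$, there is a real-analytic, equivariant, $\alpha$-exact feature none of whose level sets is a hyperplane.
\end{itemize}
\end{thm}

Surface area enters through decision theory. Let $\mu(d\theta,dx)=\prob_\theta(dx)\,d\theta=\fid_x(d\theta)\,dx$, and let $\ell(s)=\max\{(1-\alpha)s,-\alpha s\}$. If $a$ and $b$ are the indicators of a hypothesis and an acceptance region, then $\int\ell(a(\theta)-b(x))\,d\mu$ is the flat-prior Bayes risk of the test, with costs $1-\alpha$ and $\alpha$ for the two kinds of error. The fiducial test minimizes this over $b$. Exactness makes the {\em hypothesis} a minimizer too. Since the total risk is typically infinite, the statement concerns differences.

\begin{prop}
\label{prop:min}
Let $\psi$ be $\alpha$-exact, $a=1_{A_k}$ and $b=1_{C_k}$. For all integrable $f$ and $g$,
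\[ \int\bigl[\ell\bigl(a(\theta)+f(\theta)-b(x)-g(x)\bigr)-\ell\bigl(a(\theta)-b(x)\bigr)\bigr]\,d\mu\ge0. \]
\end{prop}

\begin{proof}
Put $\sigma(\theta,x)=1\{\psi(\theta)\le\hat\psi(x)\}-\alpha$. Then $\ell(s)\ge\sigma s$ for all $s$. Equality holds at $s=a(\theta)-b(x)$: if $s=1$ then $\psi(\theta)\le k<\hat\psi(x)$, and if $s=-1$ then $\hat\psi(x)\le k<\psi(\theta)$. So the integral is at least $\int\sigma(\theta,x)\{f(\theta)-g(x)\}\,d\mu$, which is zero by \eqref{eq:match}.
\end{proof}

In geometric language, the centered non-coverage indicator $\sigma$ is a calibration, like those of \citet{cabre2020} and \citet{pagliari2020} for nonlocal perimeters. Testing errors occur mostly near the boundary of the hypothesis, so on large scales the risk should be proportional to the area of that boundary. Indeed, when $\alpha=1/2$ and $a=b$, the risk is the energy that \citet{esedoglu2015} associate with the thresholding scheme of \citet{mbo1994}.

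\section{Linearity in low dimensions}
\label{S:low}

The plan is the one \citet{savin2009} used for the Allen--Cahn equation: show that the hypothesis is flat when seen from far away, and then carry this flatness down through the scales. Related results for fractional perimeters are in \citet{crs2010} and \citet{figalli2017}. None of those results covers the risk above, which couples two different sets through a bounded kernel.

Adding a dummy coordinate preserves exactness, so assume $d\ge2$. Fix an $\alpha$-exact $\psi$ and a value $k$, write $A=A_k$, $C=C_k$, $a=1_A$, $b=1_C$, and translate so that $0\in\partial A$.

\subsection{The view from far away}

Let $\risk(x)=\int\ell(a(\theta)-b(x))\,\fid_x(d\theta)$. For an integrable $\chi:\RR^d\to[0,1]$ and bounded $\tilde a,\tilde b$, apply Proposition~\ref{prop:min} with $f=\chi(\tilde a-a)$ and $g=\chi(\tilde b-b)$. The new argument of $\ell$ is
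\[ \{1-\chi(x)\}\{a(\theta)-b(x)\}+\chi(x)\{\tilde a(\theta)-\tilde b(x)\}+\{\chi(\theta)-\chi(x)\}(\tilde a-a)(\theta). \]
Since $\ell$ is sublinear, this gives
\begin{equation}
\label{eq:glue}
\int\chi\risk\le\int\chi(x)\,\ell\bigl(\tilde a(\theta)-\tilde b(x)\bigr)\,d\mu+\int|\chi(\theta)-\chi(x)|\,|\tilde a-a|(\theta)\,d\mu.
\end{equation}

Choose $L$ with $\prob(|Z|>L)\le\frac12\min(\alpha,1-\alpha)$. If $\theta\in A$, then by \eqref{eq:sides} some $x\in C$ lies within distance $L$ of $\theta$, and $\fid_x(A)\ge\alpha$ gives $|A\cap B_{2L}(\theta)|\ge c$. The same holds for $A^c$. Let $\eta$ be a smooth, compactly supported probability density that is positive on the closure of $B_{2L}$, and set $\bar a=\eta*a$. Subtracting the constant $b(x)$ inside the convolution gives the second of the bounds
\begin{equation}
\label{eq:mollify}
\bar a\ge c\,a,\qquad |\nabla\bar a|+|\bar a-b|\le K\risk.
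\end{equation}

\begin{lem}
\label{lem:density}
For $R\ge1$, $\int_{B_R}\risk\le KR^{d-1}$. For $R\ge K$ and $p\in A$, $|A\cap B_R(p)|\ge cR^d$, and likewise for $A^c$.
\end{lem}

\begin{proof}
Let $\chi_R(x)=\exp(-|x-p|/R)$ and $V(R)=R^{-d}\int\chi_Ra$. For $R\ge1$, we have $|\chi_R(\theta)-\chi_R(x)|\le R^{-1}\chi_R(\theta)\exp|x-\theta|$. So \eqref{eq:glue} with $\tilde a=\tilde b=0$ gives $\int\chi_R\risk\le KR^{d-1}V(R)$, which proves the first claim.

Put $\gamma=(d-1)/d$. By \eqref{eq:mollify} and Sobolev's inequality,
\[ cR^{d-1}V(\gamma R)^\gamma\le\|\chi_R\bar a\|_{L^{1/\gamma}}\le K\int|\nabla(\chi_R\bar a)|\le KR^{d-1}V(R). \]
Thus $V(R)\ge c_1V(\gamma R)^\gamma$ for $R\ge1$. Since $p\in A$, we also have $V\ge c_2$ on $[\gamma,1]$. By induction, $V\ge\min(c_1^d,c_2)$ on $[\gamma,\infty)$. For a large fixed $N$, the region outside $B_{NR}(p)$ contributes less than half of this bound to $V(R)$, which gives the volume estimate. For $A^c$, use $\tilde a=\tilde b=1$.
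\end{proof}

The next lemma is in the spirit of \citet{alberti1998}. Its proof uses the calibration of a linear feature: for a unit vector $\nu$, let $\sigma_\nu(w)=1\{w\cdot\nu\ge z\}-\alpha$. Then
\[ \E\,\sigma_\nu(Z)=0,\qquad\E\{Z\sigma_\nu(Z)\}=\varphi(z)\nu,\qquad\E\,\ell(Z\cdot\nu-z)=\varphi(z). \]

\begin{lem}
\label{lem:blowdown}
There are $R_j\to\infty$ such that $A/R_j$ converges in $L^1_{\rm loc}$ to a set $F$ of least perimeter.
\end{lem}

\begin{proof}
By \eqref{eq:mollify} and Lemma~\ref{lem:density}, the functions $\bar a(R\,\cdot)$ are locally bounded in $BV$ and differ from $b(R\,\cdot)$ by $o(1)$ in $L^1_{\rm loc}$. So, along a sequence, $b(R\,\cdot)\to1_F$ for a set $F$ of locally finite perimeter. Also $a(R\,\cdot)\to1_F$, because $\int_{B_R}|a-\eta*b|\le K\int_{B_{R+K}}\risk$. We may assume that the measures $R\,\risk(Ry)\,dy$ converge weakly to a measure $M$.

Let $0\le\chi\le1$ be smooth with compact support. From $\ell(s)\ge\sigma_\nu(x-\theta)s$,
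\[ \int\chi(x/R)\risk(x)\,dx\ge\int a(\theta)\,\E\bigl\{\chi\bigl((\theta+Z)/R\bigr)\sigma_\nu(Z)\bigr\}\,d\theta. \]
Divide by $R^{d-1}$ and expand $\chi$ to get $\int\chi\,dM\ge\varphi(z)\int_F\nu\cdot\nabla\chi$. As $\chi$ and $\nu$ are arbitrary, $M\ge\varphi(z)|D1_F|$.

Now let $F'$ have locally finite perimeter and agree with $F$ outside a compact set, and take $\chi=1$ near that set. Let $g$ be a mollification of $1_{F'}$. Use \eqref{eq:glue} with $\chi(\cdot/R)$, $\tilde a=g(\cdot/R)$ and $\tilde b=(g+zR^{-1}|\nabla g|)(\cdot/R)$. Since
\[ \tilde a(\theta)-\tilde b(x)=R^{-1}\bigl\{\nabla g(x/R)\cdot(\theta-x)-z|\nabla g(x/R)|\bigr\}+O(|\theta-x|^2/R^2), \]
the limit gives $\int\chi\,dM\le\varphi(z)\int\chi|\nabla g|+\int|\nabla\chi|\,|g-1_F|$. Removing the mollification yields $\int\chi\,d|D1_F|\le\int\chi\,d|D1_{F'}|$, as required.
\end{proof}

\subsection{Improvement of flatness}

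Say that $A$ is {\em $(R,h)$-flat} if, for some unit vector $\nu$, the inclusions $\{\theta\cdot\nu\le-h\}\subseteq A\subseteq\{\theta\cdot\nu\le h\}$ hold within $B_R$.

\begin{lem}
\label{lem:flat}
There are $\lambda\in(0,1)$, $\eps_0>0$ and $h_0>0$ such that, if $A$ is $(R,h)$-flat with $h_0\le h\le\eps_0R$, then $A$ is $(\lambda R,\lambda h/2)$-flat.
\end{lem}

\begin{proof}
The constant $\lambda$ is chosen at the end and depends only on $d$. If the claim fails, it fails along a sequence $(R,h)=(R_j,h_j)$ with $h\to\infty$ and $\eps=h/R\to0$. For each $j$, rotate so that $\nu=e_d$, and write $\theta=(\theta',\theta_d)$ and $n=d-1$. Balls in $\RR^n$ are denoted by $B'$. Consider the stretched sets
\[ E_j=\{(\theta'/R,\theta_d/h):\theta\in A\cap B_R\}. \]
I'll show that, along a subsequence, their boundaries converge uniformly over $B'_{1/8}$ to the graph of a harmonic function.

\smallskip
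{\em Step 1: few pairs are inverted.} Let
\[ I(a,b)=\int_{B_{0.9R}\times B_{0.9R}}\bigl[\ell(a(\theta)-b(x))-\sigma_{e_d}(x-\theta)\{a(\theta)-b(x)\}\bigr]\,d\mu. \]
The integrand is the indicator that $(\theta,x)$ is {\em inverted}, meaning that either $\theta\notin A$, $x\in C$ and $\theta_d\le x_d-z$, or $\theta\in A$, $x\notin C$ and $\theta_d>x_d-z$.

Take a $K\eps$-Lipschitz $g:\RR^n\to[-2h,2h]$ equal to $-2h$ on $B'_{R/2}$ and to $2h$ outside $B'_{3R/4}$. Put $\tilde a=1\{\theta_d\le g(\theta')\}$ and $\tilde b=1\{x_d-z\le g(x')\}$. In an inverted pair for $(\tilde a,\tilde b)$, both $\theta_d$ and $x_d-z$ lie between $g(\theta')$ and $g(x')$. So $I(\tilde a,\tilde b)\le K\eps^2R^n$.

Within $B_{0.9R}$, the set $C$ lies between the half-spaces $\{x_d\le\pm(h+K)\}$. Hence replacing $(a,b)$ by $(a\wedge\tilde a,b\wedge\tilde b)$ on that ball changes it only in $B_{0.8R}$. The term in $\sigma_{e_d}$ integrates to zero over any compact perturbation. So Proposition~\ref{prop:min} gives $I(a\wedge\tilde a,b\wedge\tilde b)\ge I(a,b)-K\exp(-cR^2)$, where the error accounts for pairs with one member outside $B_{0.9R}$. The integrand of $I$ is convex in $a(\theta)-b(x)$, so
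\[ I(a\wedge\tilde a,b\wedge\tilde b)+I(a\vee\tilde a,b\vee\tilde b)\le I(a,b)+I(\tilde a,\tilde b). \]
On $B_{R/2}$, $(a\vee\tilde a,b\vee\tilde b)=(a,b)$. Therefore the inverted pairs in $B_{R/2}\times B_{R/2}$ have $\mu$-measure at most $K\eps^2R^n$.

\smallskip
{\em Step 2: convergence in measure.} Let $|w'|\le1$ and $0<w_d\le1$, and suppose $\theta\notin A$ and $\theta+w\in A$. Every $x$ with $|x'-\theta'|\le1$ and $\theta_d<x_d-z<\theta_d+w_d$ forms an inverted pair with $\theta$ or with $\theta+w$. Hence
\begin{equation}
\label{eq:shift}
|\{\theta\in B_{0.4R}:\theta\notin A,\ \theta+w\in A\}|\le K\eps^2R^n/w_d.
\end{equation}
Take $w=(\xi',\eps\xi_d)$, with $|\xi'|\le1$ and $\frac12\le\xi_d\le1$. In $B'_{0.3}\times(-3,3)$, the set where $y\notin E_j$ and $y+\xi/R\in E_j$ then has volume at most $K/R$. So does the reverse set, since the two volumes differ by a boundary term of order $1/R$. Differences of such $\xi$ fill a neighborhood of the origin. Chaining these shifts gives, for all small $\xi\in\RR^d$,
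\[ \|1_{E_j}(\cdot+\xi)-1_{E_j}\|_{L^1(W)}\le K(|\xi|+1/R),\qquad W=B'_{1/4}\times(-2,2). \]
By the Kolmogorov--Riesz theorem, a subsequence of $E_j$ converges in $L^1(W)$ to a set $E$.

For $(y',\tau)\in B'_{1/4}\times[0,1)$, call $\{(Ry',\tau+i):i\in\mathbb Z,\ |\tau+i|<2h\}$ a {\em chain}. Call it {\em good} if its points in $A$ all lie below its points outside $A$. By \eqref{eq:shift} with $w=e_d$, the indices of bad chains have measure $O(\eps^2)$. It follows that $1_E$ is non-increasing in $y_d$, so $E=\{y_d\le v(y')\}$ for a measurable $v$ with $|v|\le1$. Let $N_j(y',\tau)$ count the points of the chain in $A$, and put $T_j=N_j/h-2$. On a good chain, the transition occurs at height $hT_j+O(1)$. Moreover, $\|T_j-v\|_{L^1}\le\|1_{E_j}-1_E\|_{L^1(W)}+O(1/h)\to0$.

\smallskip
{\em Step 3: touching by a paraboloid.} Let $\kappa=h/R^2$, so $R^{-2}\le\kappa\le R^{-1}$. Let $\Pi$ be a quadratic polynomial on $\RR^n$ with Hessian $H$, and let $D=\{\theta_d\le h\Pi(\theta'/R)\}$. Suppose that $p\in A\cap\partial D$ and that $A\subseteq D$ within $B_{\log R}(p)$. I claim that, uniformly for $\Pi$ in a bounded family,
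\begin{equation}
\label{eq:touch}
m:=|(D\setminus A)\cap B_4(p)|\le K\kappa\{\tr H+o(1)\},
\end{equation}
where $K$ depends only on $d$ and $\alpha$.

To see this, move $p$ to the origin and rotate by $O(\eps)$ so that $\partial D$ is horizontal there. In $B_{\log R}$, $\partial D$ is now the graph of $g(w)=\frac\kappa2w^\top Hw+o(\kappa)|w|^2$. Gaussian tails beyond $\frac12\log R$ are $o(\kappa)$, and so is $\kappa^2\log^4R$. So, for $|x|\le\frac12\log R$, Taylor's formula gives
\[ \fid_x(A)\le\Phi\bigl(\tfrac\kappa2(x'^\top Hx'+\tr H)+o(\kappa)(1+|x'|^2)-x_d\bigr)+o(\kappa)-\fid_x\{(D\setminus A)\cap B_4\}. \]
The last probability is at least $cm$ if $|x'|\le1$ and $|x_d-z|\le1$. Since $\fid_x(A)\ge\alpha$ on $C$ and $m$ is bounded, every $x\in C$ with $|x|\le\frac12\log R$ satisfies
\[ x_d\le z+\tfrac\kappa2(x'^\top Hx'+\tr H)+o(\kappa)(1+|x'|^2)-cm\,1\{|x'|\le1\}. \]
Integrating, $\prob_0(C)\le1-\alpha+\varphi(z)\kappa\tr H+o(\kappa)-cm$. Now \eqref{eq:sides} proves \eqref{eq:touch}. The same argument applies to $A^c$, with $\alpha$ and $1-\alpha$ exchanged and $p$ in the closure of $A^c$.

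Pass to a subsequence along which the closures of $E_j\cap W$ and $W\setminus E_j$ converge in Hausdorff distance. Let $v^+(y')$ be the top of the first limit above $y'$, and $v^-(y')$ the bottom of the second. The two limits cover $W$, so $-1\le v^-\le v^+\le1$. Also, $v^+$ is upper and $v^-$ is lower semicontinuous. If a quadratic touches $v^+$ strictly from above at a point of $B'_{1/4}$, then vertical translates of it touch $E_j$ nearby, and \eqref{eq:touch} gives $\tr H\ge0$. So $v^+$ is subharmonic. Likewise, $v^-$ is superharmonic.

\smallskip
{\em Step 4: the two envelopes agree.} This step counts contact points in the manner of the nonlocal Aleksandrov--Bakelman--Pucci estimate of \citet{cs2009}. Let $y_0$ be a point of approximate continuity of $v$. Fix $\delta>0$, and take any $t>0$ small enough that $v^+\le v^+(y_0)+\delta$ on the closure of $B'_t(y_0)$. For $|\xi-y_0|\le t/4$, maximize
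\[ y_d-16\delta t^{-2}|y'-\xi|^2\quad\text{over }y\in E_j\text{ with }|y'-y_0|\le t. \]
The maximum is at least $v^+(y_0)-\delta-o(1)$. Where $|y'-y_0|\ge3t/4$, the value is at most $v^+(y_0)-3\delta+o(1)$. So each $\xi$ gives an interior contact point $p_\xi\in A$, of height at least $h\{v^+(y_0)-\delta-o(1)\}$, and a paraboloid region $D_\xi=\{\theta_d\le g_\xi(\theta')\}$. By \eqref{eq:touch},
\begin{equation}
\label{eq:missing}
|(D_\xi\setminus A)\cap B_4(p_\xi)|\le K\kappa\delta t^{-2}.
\end{equation}

Tile $\RR^n$ by cubes of diameter 1, and suppose $p'_\xi$ and $p'_{\tilde\xi}$ lie in the same cube. The affine function $g_\xi-g_{\tilde\xi}$ is non-positive at the first point and non-negative at the second. Its slope is $32\kappa\delta t^{-2}R|\xi-\tilde\xi|$. So the wedge $D_\xi\setminus D_{\tilde\xi}$, which misses $A$, has volume at least $c\kappa\delta t^{-2}R|\xi-\tilde\xi|$ in $B_4(p_\xi)$. By \eqref{eq:missing}, $|\xi-\tilde\xi|\le K/R$. Consequently, at least $c(tR)^n$ cubes contain a point $p'_\xi$, with $c$ independent of $t$ and $\delta$.

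Over each of these cubes, \eqref{eq:missing} shows that all but a fraction $o(1)$ of the chains meet $A$ within distance 4 of the contact point. After discarding the bad chains, we get $T_j\ge v^+(y_0)-2\delta$ on a subset of $B'_t(y_0)\times[0,1)$ of measure at least $ct^n$. So $v\ge v^+(y_0)-2\delta$ on a fixed fraction of $B'_t(y_0)$. Letting $t\to0$ and then $\delta\to0$ gives $v(y_0)\ge v^+(y_0)$.

Thus $v^+\le v$ almost everywhere and, symmetrically, $v\le v^-$ almost everywhere. The non-negative subharmonic function $v^+-v^-$ vanishes almost everywhere, hence everywhere. So $v^+=v^-$ is harmonic and bounded by 1, and it vanishes at 0 because $0\in\partial A$. Choose $\lambda\le1/8$, depending only on $d$, so that every such function is within $\lambda/4$ of its linear part on $B'_\lambda$. Then $A$ is $(\lambda R,\lambda h/2)$-flat for large $j$, a contradiction.
\end{proof}

\subsection{From flat to linear}

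\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
By Lemma~\ref{lem:density}, the set $F$ in Lemma~\ref{lem:blowdown} and its complement both have positive density at 0. In case (b), $F$ inherits the property $F-te\subseteq F$, $t>0$. So, by F1, $F$ is a half-space with 0 on its boundary. Lemma~\ref{lem:density} upgrades the $L^1$ convergence to uniform convergence: $A$ is $(R_j,\eps_jR_j)$-flat for some $\eps_j\to0$, and we may assume $\eps_jR_j\ge h_0$.

Apply Lemma~\ref{lem:flat} until the height first falls below $h_0$. At that point the radius is at least $\lambda h_0/(2\eps_j)$, which tends to infinity. A limit $\nu$ of the corresponding directions satisfies
\begin{equation}
\label{eq:slab}
\{\theta\cdot\nu<-h_0\}\subseteq A\subseteq\{\theta\cdot\nu\le h_0\}.
\end{equation}

It remains to slide $A$ over itself, as in \citet{bhm2000}. Fix $w$ with $w\cdot\nu>0$. By \eqref{eq:slab}, $A-sw\subseteq A$ for large $s$. Since $A$ is closed, there is a least $s_*\ge0$ such that this holds for all $s\ge s_*$. Suppose $s_*>0$. Then there are $s_j\to s_*$ and $\theta_j\notin A$ with $\theta_j+s_jw\in A$, and $\theta_j\cdot\nu$ is bounded. Put $G(\theta)=\prob_\theta(C)$. Since $C-s_*w\subseteq C$,
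\[ G(\theta)-G(\theta+s_*w)=\prob_\theta(N),\qquad N=C\setminus(C-s_*w). \]
As $G$ is Lipschitz, \eqref{eq:sides} gives $\prob_{\theta_j}(N)\to0$. By Cauchy--Schwarz, $\prob_{\theta_j+y}(N)\to0$ for each fixed $y$. Telescoping, $G(\theta_j-is_*w)-G(\theta_j+is_*w)\to0$ for each integer $i\ge1$. But $C$ also satisfies \eqref{eq:slab}, with a larger constant, so this difference exceeds $1/2$ for a large fixed $i$. Hence $s_*=0$.

So $A-w\subseteq A$ whenever $w\cdot\nu>0$, which makes $A$ a half-space. The half-spaces $A_k$ are nested, hence parallel, so $\psi$ is a non-decreasing function of $\theta\cdot\nu$. It is strictly increasing because its level sets are null, and it is affine if $\psi$ is equivariant.
\end{proof}

\section{A non-linear exact feature}
\label{S:high}

Let $\Gamma\subset\RR^9$ be the graph of the function $u$ in F2. The idea of building on a large dilation of $\Gamma$, using supersolutions of its Jacobi operator, comes from the Allen--Cahn construction of \citet{dkw2011}.

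The obvious candidate, the region below $\Gamma$, is a poor starting point here. When $\alpha\ne1/2$, its coverage error is of the order of the squared curvature, which decays too slowly for these supersolutions to absorb. The remedy is to put $\Gamma$ {\em midway} between the boundary of the hypothesis and that of its acceptance region. This removes the quadratic error. At the next two orders, the fiducial and sampling errors are exactly opposite on the Simons cone, so they can be absorbed by adjusting the gap between the two boundaries.

\subsection{Geometry of the graph}

For $p=(y,t)\in\Gamma$, let $\nu(p)$ be the upward normal, and set
\[ \rho=(1+|y|^2)^{1/2},\qquad\langle p\rangle=(1+|p|^2)^{1/2},\qquad Y=\langle p\rangle/\rho^3,\qquad\omega=\rho^{-1}Y^{3/5}. \]
By \eqref{eq:bdg}, $\rho^{-2}\le Y\le K$.

\begin{lem}
\label{lem:geom}
\begin{itemize}
\item[\rm(i)] If $(y_j,t_j)\in\Gamma$ and $r_j=|y_j|\to\infty$, then a subsequence of $(\Gamma-t_je_9)/r_j$ converges to $H\times\RR$, where $H$ is a leaf or the Simons cone. The convergence is locally smooth away from $\{y=0\}$.
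\item[\rm(ii)] There is $c_0>0$ such that, for each $p\in\Gamma$, the set $\Gamma\cap B_{c_0\rho}(p)$, rescaled by $1/\rho(p)$, is a graph over the tangent plane at $p$. Each of its $C^i$ norms is bounded uniformly in $p$.
\item[\rm(iii)] If $Y(p)$ is small enough, this rescaled piece is a normal graph over $\{q=0\}\times\RR$, with $C^i$ norm at most $K_iY(p)$.
\end{itemize}
\end{lem}

\begin{proof}
Pass to a subsequence along which $t_j/r_j^3\to\tau$ and the rescaled subgraphs converge to a set of least perimeter. If $\tau=0$, then \eqref{eq:bdg} shows that this set is $\{q>0\}\times\RR$. If $\tau>0$, it lies between $\{rq>\tau\}\times\RR$ and $\{q\ge0\}\times\RR$. Its boundary then lies on one side of the cylinder and has the same density at infinity, so F3 applies. The case $\tau<0$ is symmetric. The limit is regular away from $\{y=0\}$, which proves (i). Part (ii) follows by compactness.

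If $Y(p_j)\to0$, then $r_j\to\infty$ and $\tau=0$. So, for small $Y$, a slightly larger rescaled piece is a smooth normal graph over the cylinder. Since $|q|\le|t|/r$ on $\Gamma$, its height is at most $KY(p)$. Both surfaces are minimal, so the height solves a homogeneous linear elliptic equation with uniformly smooth coefficients. Schauder estimates give (iii).
\end{proof}

For a function $m$ on $\Gamma$, write $\|m\|_p=\max_{i\le6}\sup_{\Gamma\cap B_{c_0\rho}(p)}\rho^i|\nabla^im|$.

\begin{lem}
\label{lem:super}
There is a smooth $\zeta>0$ on $\Gamma$ with $J\zeta\le-c\rho^{-2}\omega$ and $\|\zeta\|_p\le K\omega(p)$.
\end{lem}

\begin{proof}
I first show that, on the cone and on each leaf,
\begin{equation}
\label{eq:leaf}
Jr^{-\gamma}\le(\gamma-2)(\gamma-3)\,r^{-\gamma-2},\qquad2<\gamma<3.
\end{equation}
On the cone, $r^2|\II|^2=6$ and equality holds. Describe a leaf in $\{q>0\}$ by its profile curve $(|y_1|,|y_2|)=r(\cos\xi,\sin\xi)$, $0\le\xi<\pi/4$, with tangent angle $\xi+\beta$. The curve starts at $\xi=0$ and $\beta=\pi/2$. Put
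\[ k_1=\frac{\sin(\xi+\beta)}{\cos\xi},\qquad k_2=\frac{\cos(\xi+\beta)}{\sin\xi},\qquad\sigma=\cot2\xi\,\cot\beta, \]
so that $k_1-k_2=2(1-\sigma)\sin\beta$. The principal curvatures, multiplied by $r$, are $k_1$ and $-k_2$, three times each, and $-3(k_1-k_2)$. With a prime denoting $r$ times the arclength derivative, we get $\xi'=\sin\beta$ and $\beta'=(6\sigma-7)\sin\beta$. Therefore
\[ (\log\sigma)'\cos\beta=7-6\sigma-\frac{2\sigma(1+\tan^22\xi)}{1+\sigma^2\tan^22\xi}. \]
At the start of the curve $\sigma=-\beta'/2$, so $\sigma=7/8$ there. The right-hand side is negative at $\sigma=1$ and positive at $\sigma=2/3$. So $2/3<\sigma<1$ and $0<\beta<\pi/2$ along the rest of the curve. Hence $0\le k_1-k_2\le\frac23\sin\beta$ and $k_1+k_2=2\cos\beta/\sin2\xi>0$. From $k_1^2\cos^2\xi+k_2^2\sin^2\xi=1$, we get $k_1^2+k_2^2=2-(k_1^2-k_2^2)\cos2\xi\le2$. Thus
\[ r^2|\II|^2=3(k_1^2+k_2^2)+9(k_1-k_2)^2\le6+4\sin^2\beta. \]
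Minimality gives $\Delta r^{-\gamma}=\{\gamma(\gamma+2)\cos^2\beta-7\gamma\}r^{-\gamma-2}$, and \eqref{eq:leaf} follows.

Note that $\omega=\rho^{-14/5}\langle p\rangle^{3/5}$, and that $\langle p\rangle$ is asymptotically constant on the scale $\rho$ as $\langle p\rangle/\rho\to\infty$. So Lemma~\ref{lem:geom}(i) and \eqref{eq:leaf} give an $N$ such that
\[ J\rho^{-11/5}\le-c\rho^{-21/5}\ \text{ if }\rho\ge N,\qquad J\omega\le-c\rho^{-2}\omega\ \text{ if }\rho\ge N\text{ and }\langle p\rangle\ge N\rho. \]
Where $\langle p\rangle\le N\rho$, we have $|J\omega|+\rho^{-2}\omega\le K\rho^{-21/5}$. Hence, for large $K_1$, the function $\omega+K_1\rho^{-11/5}$ satisfies the required inequality on $\{\rho\ge N\}$.

To handle the remaining compact set, take a smooth $\chi\ge0$ equal to 1 on $\{\rho\le N\}$ and supported in $\{\rho\le N+1\}$. The function $\nu_9=(1+|\nabla u|^2)^{-1/2}$ is positive and solves $J\nu_9=0$. So $J$ obeys the maximum principle on bounded domains, and there is $G_R>0$ with $JG_R=-\chi$ on $\{\rho<R\}$ and zero boundary values. The maximum $M_R$ of $G_R/\nu_9$ is attained in $\{\rho\le N+1\}$, and comparison gives $G_R\le KM_R\rho^{-11/5}$.

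Suppose $M_R\to\infty$ along a sequence. Then a subsequence of $G_R/M_R$ converges to a solution of $JG=0$ for which $G/\nu_9$ attains its maximum value 1. So $G=\nu_9$, and $|\nabla u|\ge cr^{11/5}$ for large $r$. Following a gradient line for length $r/2$ then changes $u$ by at least $cr^{16/5}$, contrary to \eqref{eq:bdg}.

Thus $M_R$ is bounded, and a limit $G\ge0$ of the $G_R$ satisfies $JG=-\chi$ and $G\le K\rho^{-11/5}\le K\omega$. Take $\zeta=\omega+K_1\rho^{-11/5}+K_2G$, with $K_2$ large. The derivative bounds follow from Lemma~\ref{lem:geom}(ii) and Schauder estimates.
\end{proof}

\subsection{Gaussian probabilities near the graph}

Instead of dilating $\Gamma$, I'll shrink the noise. Let $\prob^\eps_\theta=\mathsf N_9(\theta,\eps^2I)$, which serves as both the sampling and the fiducial distribution, and put $\kappa=\eps/\rho(p)$. Let $\sd$ be the signed distance to $\Gamma$, positive above it. By Lemma~\ref{lem:geom}(ii), $\Gamma$ has a tubular neighborhood of uniform width. For a bounded function $m$ on $\Gamma$ and small $\eps$, let $S(m)$ be the closed region below the surface $\{p+\eps m(p)\nu(p):p\in\Gamma\}$.

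\begin{lem}
\label{lem:expand}
Fix $s\in\RR$. For small $\eps$, there is a smooth function $U_s$ on $\Gamma$, depending on $\eps$, with the following property. If $m$ is a smooth function with $|m|\le1$, $m_0\in\RR$, and $\lambda=\|m\|_p+|m_0|\le1$, then
\begin{align}
\Phi^{-1}\bigl(\prob^\eps_{p+\eps(s+m_0)\nu}\{S(m-s)\}\bigr)={}&-2s+m-m_0+\tfrac{\eps^2}2\Delta m+\tfrac{\eps^2}4|\II|^2(m+m_0)\notag\\
&+U_s+O(\kappa^5+\kappa^3\lambda+\kappa^2\lambda^2),\label{eq:expand}
\end{align}
with all functions evaluated at $p$. Moreover,
\begin{equation}
\label{eq:odd}
\|U_s\|_p\le K\kappa^3,\qquad|U_s(p)+U_{-s}(p)|\le K\kappa^3Y(p).
\end{equation}
All constants are independent of $p$ and $\eps$.
\end{lem}

\begin{proof}
Rescale by $1/\rho(p)$, so that the noise level is $\kappa$. Choose coordinates in which $p=0$ and $\Gamma$ is the graph of $g(w)=-\frac12\sum_ik_iw_i^2+O(|w|^3)$, with $\sum_ik_i=0$. In this proof, derivatives and curvatures refer to these units. The boundary of $S(m-s)$ is locally the graph of a function $g_\kappa(w)$ that is uniformly $C^6$ in $(\kappa,w)$. Displacing the graph of $g$ along its normal by $\kappa(m-s)$ shows that, for standard normal $Z\in\RR^8$, the variable $W=\kappa^{-1}g_\kappa(\kappa Z)-m(0)+s$ satisfies
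\begin{align*}
W={}&\kappa\Bigl\{\nabla m\cdot Z-\tfrac12\sum_ik_iZ_i^2\Bigr\}\\
&+\kappa^2\Bigl\{\tfrac12Z^\top(\nabla^2m)Z+\tfrac12(m-s)\sum_ik_i^2Z_i^2+\text{terms odd in }Z\Bigr\}+\cdots,
\end{align*}
with coefficients evaluated at 0. Restricting the noise to norm at most $\kappa^{-1/2}$ costs $O(\kappa^5)$. Up to that error, the probability in \eqref{eq:expand} is $\E\,\Phi(W-D)$, where $D=2s+m_0-m(0)$.

By Taylor's theorem, $\Phi^{-1}\{\E\,\Phi(W-D)\}$ has an expansion in $\kappa$ through order four, with uniform remainder $O(\kappa^5)$. Its coefficients are smooth functions of $s$, $m_0$ and finitely many derivatives of $g$ and $m$ at 0, those of $m$ having order at most five. Through order two, it equals $-D+\E W+\frac12D\,\mathsf{Var}\,W$. To that order,
\[ \E W=\tfrac{\kappa^2}2\{\Delta m+(m-s)|\II|^2\},\qquad\mathsf{Var}\,W=\kappa^2\{\tfrac12|\II|^2+|\nabla m|^2\}. \]
The terms in $s|\II|^2$ cancel. What remains is the first line of \eqref{eq:expand}, up to $O(\kappa^2\lambda^2)$. Define $U_s$ to be the sum of the terms of orders three and four when $m=0$ and $m_0=0$. Restoring $m$ and $m_0$ changes these terms by $O(\kappa^3\lambda)$. This proves \eqref{eq:expand}. The coefficients of $U_s$ don't depend on the choice of tangent frame, so the first bound in \eqref{eq:odd} follows from Lemma~\ref{lem:geom}(ii).

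For the second, consider a point $(y_1,y_2,t)$ of the cylinder $\{q=0\}\times\RR$ with $y\ne0$. Choose an orthogonal matrix $O$ with $Oy_1=y_2$. The isometry $(w_1,w_2,t')\mapsto(O^{-1}w_2,Ow_1,t')$ fixes the point and exchanges the two sides of the cylinder. So, when $m$ and $m_0$ vanish, the cylinder's probabilities for $s$ and $-s$ add up to 1. Hence $U_s+U_{-s}=0$ on the cylinder. Lemma~\ref{lem:geom}(iii) now gives the bound when $Y$ is small. Otherwise it follows from the first bound.
\end{proof}

\subsection{Construction}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
By adding dummy coordinates and rescaling, it suffices to treat $d=9$ and one noise level $\eps>0$. For a Borel set $A$, define
\[ C(A)=\{x:\prob^\eps_x(A)\ge\alpha\},\qquad T(A)=\{\theta:\prob^\eps_\theta(C(A))\ge1-\alpha\}. \]
The map $T$ preserves inclusions and commutes with translations and with decreasing countable intersections. The goal is a fixed point that is the subgraph of a non-affine function.

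Let $s=z/2$ and $\delta=\eps^{1/2}$, and put
\[ A^\pm=S(-s\pm\delta\zeta),\qquad C^\pm=S(s\pm\delta\zeta+U_s). \]
Apply Lemma~\ref{lem:expand} with $m=\pm\delta\zeta$ and $m_0=\pm\delta\zeta(p)+U_s(p)$. At the point $x\in\partial C^\pm$ on the normal through $p$, the terms in $U_s$ cancel up to $O(\kappa^5)$, leaving
\[ \Phi^{-1}\{\prob^\eps_x(A^\pm)\}=-z\pm\tfrac12\delta\eps^2J\zeta+\text{error}. \]
Apply it again with $-s$ in place of $s$, $m=\pm\delta\zeta+U_s$ and $m_0=\pm\delta\zeta(p)$. At the point $\theta\in\partial A^\pm$ on the normal through $p$,
\[ \Phi^{-1}\{\prob^\eps_\theta(C^\pm)\}=z\pm\tfrac12\delta\eps^2J\zeta+(U_s+U_{-s})+\text{error}. \]
In both cases $\lambda\le K(\delta\omega+\kappa^3)$, and the error is $O(\kappa^5+\kappa^3\lambda+\kappa^2\lambda^2)$. Since $\rho^{-2}\le Y\le K$,
\[ \kappa^5\le\kappa^3Y\le K\eps\kappa^2\omega. \]
So the errors and $U_s+U_{-s}$ are all $O(\eps\kappa^2\omega)$. On the other hand, Lemma~\ref{lem:super} gives $\delta\eps^2J\zeta\le-c\eps^{1/2}\kappa^2\omega$. For small $\eps$, this term dominates at every $p$ simultaneously. Therefore
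\begin{align*}
\prob^\eps_x(A^+)&<\alpha\ \text{ on }\partial C^+,&\prob^\eps_\theta(C^+)&<1-\alpha\ \text{ on }\partial A^+,\\
\prob^\eps_x(A^-)&>\alpha\ \text{ on }\partial C^-,&\prob^\eps_\theta(C^-)&>1-\alpha\ \text{ on }\partial A^-.
\end{align*}

The first row extends to all points above the respective boundaries, and the second to all points below. Indeed, for a large fixed $\Lambda$, the inequalities are immediate where $|\sd|>\Lambda\eps$. On the segments $p+\eps\tau\nu(p)$, $|\tau|\le\Lambda$, the $\tau$-derivative of each probability is within $O(\eps)$ of that for a half-space, so it is negative. Fixing a small $\eps$, we conclude that
\[ T(A^+)\subseteq A^+,\qquad T(A^-)\supseteq A^-. \]

Call $A$ a {\em lower set} if $A-\tau e_9\subseteq A$ for all $\tau\ge0$. Because $\Gamma$ is a graph, $\sd$ is non-decreasing in the last coordinate. So $S(-s)=\{\sd\le-\eps s\}$ is a lower set, and it lies between $A^-$ and $A^+$. Hence the lower set $A^0=\bigcap_{\tau\ge0}(A^++\tau e_9)$ satisfies
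\[ A^-\subseteq A^0\subseteq A^+,\qquad T(A^0)\subseteq A^0. \]
The iterates $T^j(A^0)$ decrease to a closed lower set $A$ with $T(A)=A$ and $A^-\subseteq A\subseteq A^+$. On every vertical line, $\sd$ runs from $-\infty$ to $\infty$. So $A=\{(y,t):t\le v(y)\}$ for a finite function $v$.

The probability $\prob^\eps_{(y,t)}(A)=\E\,\Phi\{(v(y+\eps Z)-t)/\eps\}$ is real-analytic, has negative derivative in $t$, and runs from 1 to 0 on each vertical line. By the implicit function theorem, $C(A)$ is the subgraph of a real-analytic function. The same argument, applied to $C(A)$, shows that $v$ is real-analytic and that $\prob^\eps_\theta(C(A))=1-\alpha$ on its graph.

Set $\psi(y,t)=t-v(y)$. Since $\partial C(A)$ is null, the last identity is \eqref{eq:exact} at the points where $\psi=0$. It holds at all other points by vertical translation. Finally, $\Gamma$ lies within bounded distance of $\partial A$. If $v$ were affine, $u$ would grow at most linearly, contrary to \eqref{eq:bdg}.
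\end{proof}

The feature just constructed depends on both the cutoff and the noise level. Its hypotheses $\{\psi\le k\}$ aren't half-spaces, so no homomorphism into an ordered group accounts for them. Even so, they and their complements are free of false confidence at the cutoffs $\alpha$ and $1-\alpha$, respectively.

\section{What about a second cutoff?}
\label{S:two}

Could the construction be refined to work at several cutoffs? A short isoperimetric argument shows that it can't. It uses the Lipschitz property of $\Phi^{-1}\{\fid_x(A)\}$, which is familiar from \citet{bakry1996}.

\begin{prop}
In any dimension, a feature that is exact at two cutoffs $\alpha_1<\alpha_2$ is a strictly increasing function of a linear one.
\end{prop}

\begin{proof}
Fix $\theta$, and put $A=A_{\psi(\theta)}$, $w(x)=\Phi^{-1}\{\fid_x(A)\}$ and $z_i=\Phi^{-1}(1-\alpha_i)$. Exactness gives $\prob_\theta\{w(X)\ge-z_i\}=\Phi(z_i)$. Suppose $A$ isn't a half-space up to a null set. Since $\nabla\fid_x(A)=\E\{Z\,1_A(x+Z)\}$, the Neyman--Pearson lemma gives $|\nabla w|<1$ everywhere. So the closed $(z_1-z_2)$-neighborhood $N$ of $\{w\ge-z_2\}$ lies in the open set $\{w>-z_1\}$. Their difference is open, and it is non-empty by connectedness. Hence $\prob_\theta(N)<\Phi(z_1)$. But the Gaussian isoperimetric inequality \citep{borell1975} says that the $t$-neighborhood of a set of probability $\Phi(z_2)$ has probability at least $\Phi(z_2+t)$, a contradiction.

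So each $A_k$ is a half-space up to a null set. Then $C_k$ is a half-space, and so is the closed set $A_k$, by \eqref{eq:sides}. The conclusion follows as in Theorem~\ref{thm:main}(a).
\end{proof}

\section{Conclusion}

For a normal mean, the homomorphism condition of \citet{martin2023} is essentially necessary for a feature's fiducial limits to be exact at two cutoffs. At a single cutoff, its necessity depends on the dimension. Among equivariant features, it is necessary precisely when $d\le8$. So non-linearity alone doesn't imply that a given one-sided fiducial limit has the wrong coverage.

Two questions remain. Without equivariance, Theorem~\ref{thm:main} settles every dimension except $d=8$. There, the leaves in F3 suggest that a non-linear exact feature might exist. But near the vertex of the cone the curvature is not small relative to the noise, and I haven't been able to decide this case. Second, the proof of Proposition~\ref{prop:min} uses only the two identities in \eqref{eq:match}, so it applies to any invariant model with its right Haar prior. It would be interesting to know what replaces the number eight for other groups.

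\end{document}
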